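# Ordering by weak multiplicative noise in Langevin networks with sigmoid and diffusive couplings: A sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hasegawa suggested that the order created by multiplicative noise relies on diffusive coupling, and that sigmoid coupling may be unable to support it. We study this question for scalar units with cubic damping $b$, linear multiplicative noise $\alpha$ and additive noise $\beta$. The units interact by excitatory diffusive couplings of strength $J$ and sigmoid couplings of strength $K$ and width $w$. For weak noises at a fixed ratio we obtain the threshold
$$\alpha^2/\beta^2=g\,(3b+K/w^2)/(J+K),$$
where $g\ge1$ is a random-walk Green constant of the network. Below it, the noises create no order, whatever the network. Above it, they create order on Bethe lattices and other homogeneous networks with exponentially decaying collision probability. For $J=0$ they also do so on $\mathbb Z^d$, $d\ge5$, with centered, skewed couplings of finite range. Thus weak noises can order some sigmoid-coupled network if and only if $\alpha w>\beta$, whereas strong diffusive coupling allows any ratio $\alpha/\beta>0$.

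## 1. INTRODUCTION

Noise whose amplitude depends on the state can order a coupled system that has no order without it. The following is known about this effect and the tools for studying it.

(1) For diffusive couplings, the transition has been located by mean-field theory, linear stability analysis and simulation [1–3].

(2) Lattice models with a field-dependent mobility show such a transition and have an explicit Gibbs distribution [4].

(3) In infinite, globally coupled sigmoid networks, additive noise lowers the effective gain and delays ordering [5].

(4) For weakly nonlinear equilibrium lattice models in high dimension, the shift of the critical point is known rigorously [6]. Without detailed balance, order has been proved for small random perturbations of eroding automata [7] and of majority rules on trees [8]. These proofs do not locate the transition.

Hasegawa [9] compared diffusive and sigmoid couplings in FitzHugh–Nagumo ensembles by the augmented moment method (AMM). Multiplicative noise raised the peak synchronization for the first coupling and lowered it for the second. He suggested that the ordered states of item (1) may owe their existence to diffusive coupling, and may be impossible with sigmoid coupling.

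A mean-field calculation cannot establish such an impossibility, since loops and local correlations might help the noise. Our first aim is a bound valid on every network. Our second aim is to show that the bound is attained on individual networks of fixed degree, including Euclidean lattices, without detailed balance. We are not aware of earlier results of either kind with the sharp constant. We work with scalar units, as in the studies to which the suggestion refers.

Section 2 introduces the model and two estimates. Section 3 gives the weak-noise theorems. Section 4 treats noises that need not be weak and summarizes the results. The proof for Euclidean lattices is in the Appendix.

## 2. Noisy Langevin networks

### 2.1 Adopted model

A *network* is a finite or countable set $V$ with a stochastic matrix $P$, which need not be symmetric. It is *homogeneous* if the permutations preserving $P$ act transitively. We consider
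$$dx_i=\Big\{-\lambda x_i-bx_i^3+\sum_jP_{ij}\big[J(x_j-x_i)+KH(x_j)\big]\Big\}dt+\alpha x_i\circ dW_i+\beta\,dB_i. \tag{1}$$
Here $H(x)=w\tanh(x/w)$ is the logistic sigmoid, centered and normalized to unit slope. We assume $b,w,\beta>0$, $\alpha,J,K\ge0$ and $D=J+K>0$. The $W_i,B_i$ are independent Brownian motions, and $\circ$ denotes the Stratonovich product.

Write $\|\cdot\|_n$ for the $L^n$ norm of a random variable. Initial data are independent of the future noise and satisfy $\sup_i\|x_i(0)\|_n<\infty$ for every $n$. By the standard construction, there is a unique solution with this property locally uniformly in time. It is the $L^n$ limit of the *truncated* systems in which $x_j=0$ outside a finite set. A *stationary state* is an invariant law with the same moment property. The network is *ordered* if it has more than one.

Without noise, comparison with $\dot m=-\lambda m-bm^3+KH(m)$ shows that all bounded solutions tend to zero exactly when $\lambda\ge K$. Order with $\lambda\ge K$ is therefore called *noise-induced*.

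Weak noise means
$$\beta=\epsilon,\qquad \alpha=a\epsilon,\qquad \lambda=K+\nu\epsilon^2,\qquad \epsilon\to0, \tag{2}$$
with $a,b,w,J,K$ fixed. Put $\mathcal L=D(P-1)$, $\kappa=a^2/2-\nu$ and $R(x)=x-H(x)$. The Itô form of Eq. (1) is
$$dx_i=\{(\mathcal Lx)_i+\kappa\epsilon^2x_i-bx_i^3-K(PR(x))_i\}dt+a\epsilon x_i\,dW_i+\epsilon\,dB_i. \tag{3}$$
We use
$$R(x)=\frac{x^3}{3w^2}+O(|x|^5),\qquad 1-\frac{x^2}{w^2}\le H'(x)\le\frac1{1+x^2/w^2}. \tag{4}$$
Constants $c,C$ may depend on the fixed parameters and on a bound for $|\nu|$, but not on $\epsilon\le1$. In Sec. 2.3 they do not depend on the network.

### 2.2 Moment equation and the Green constant

Let $p_t=e^{t\mathcal L}$, and define
$$q_i(t)=\sum_jp_t(i,j)^2,\qquad v_i(t)=\int_0^tq_i(r)\,dr,\qquad v=\lim_{t\to\infty}\inf_iv_i(t),\qquad g=2Dv. \tag{5}$$
The *collision probability* $q_i(t)$ is the chance that two independent walks from $i$ occupy the same site at time $t$. The constant $g$ depends only on $P$, and $g\ge1$ because $p_t(i,i)\ge e^{-Dt}$.

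For symmetric homogeneous networks, $g=\sum_n(P^n)_{ii}$. Thus $g=(Z-1)/(Z-2)$ on the Bethe lattice of degree $Z\ge3$. With nearest-neighbor couplings, $g\approx1.516$ on $\mathbb Z^3$ and $g=\infty$ on $\mathbb Z$ and $\mathbb Z^2$.

A closure in the spirit of the AMM treats $x_i/\epsilon$ as Gaussian with mean $m$ and variance $v$. In the slow time $\tau=\epsilon^2t$, it gives
$$\frac{dm}{d\tau}=f(m):=(\nu_c-\nu)m-\frac\Gamma3m^3,\qquad \Gamma=3b+\frac K{w^2},\qquad \nu_c=\frac{a^2}2-\frac{g\Gamma}{2D}. \tag{6}$$
For $\nu<\nu_c$ the stable zeros are $\pm m_*$, where $m_*^2=3(\nu_c-\nu)/\Gamma$. The closure only motivates these definitions and is not assumed below.

### 2.3 Response and fluctuations

Let $x,x'$ be solutions with the same noises, and put $\delta=x'-x$ and $x^\theta=x+\theta\delta$. Let $\omega$ be an independent walk that starts at $i$ at time $t$ and runs backward to time $s$. It jumps at rate $D$ according to $P$.

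Mark each jump with probability $K/D$. For the $k$th marked jump, let $r_k$ be its time, $j_k$ the site it leads to, and $\theta_k$ an independent uniform variable on $[0,1]$. With $\mathbf E$ denoting the average over these objects, we have the Feynman–Kac formula
$$\delta_i(t)=e^{\kappa\epsilon^2(t-s)}\,\mathbf E\big[Z_\omega Y_\omega\,\delta_{\omega(s)}(s)\big], \tag{7}$$
where
$$Z_\omega=\exp\Big(\alpha\int_s^tdW_{\omega(r)}(r)-\frac{\alpha^2}2(t-s)\Big),$$
$$Y_\omega=\exp\Big(-3b\int_s^t\!\!\int_0^1x^\theta_{\omega(r)}(r)^2\,d\theta\,dr\Big)\prod_kH'\big(x_{j_k}^{\theta_k}(r_k)\big).$$
Indeed, $\delta$ solves a linear equation, and iterating its variation-of-constants formula gives Eq. (7). The remainder after $n$ iterations is $O([D(t-s)]^n/n!)$ in $L^1$.

Since $0\le Y_\omega\le1$ and $\mathbb E[Z_\omega|\mathcal F_s]=1$, where $\mathcal F_s$ is the past up to time $s$, the dynamics preserves coordinatewise order, and
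$$\mathbb E|\delta_i(t)|\le e^{\kappa\epsilon^2(t-s)}\sum_jp_{t-s}(i,j)\,\mathbb E|\delta_j(s)|. \tag{8}$$

**Lemma 1.** For every even $n$,
$$\sup_i\|x_i(t)\|_n\le C_n\Big(\epsilon^{1/2}+\min\big\{t^{-1/2},\ \sup_j\|x_j(0)\|_n\big\}\Big).$$
The same holds for the truncated systems.

*Proof.* Put $y_i=\mathbb Ex_i^n$. Use $|Jx+KH(x)|\le D|x|$ and $n|x_i|^{n-1}|x_j|\le(n-1)x_i^n+x_j^n$ in Itô's formula. Young's and Jensen's inequalities then give
$$\dot y\le\mathcal Ly-\tfrac{nb}2\,y^{1+2/n}+C_n\epsilon^{(n+2)/2}.$$
For large $C$, both $C(\epsilon^{n/2}+t^{-n/2})$ and $\max\{C\epsilon^{n/2},\sup_jy_j(0)\}$ are supersolutions. ∎

By Lemma 1, the solutions with constant initial data increase to a finite limit $x^+(t)$, $t>0$, as the constant tends to $+\infty$. By Eq. (8), $x^+$ is a solution for positive times and dominates every solution. Its law therefore decreases stochastically to a stationary state, the *plus state*. If the plus state has positive mean, its mirror image under $x\mapsto-x$ is a second stationary state.

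For $0\le\ell\le t-s$ define
$$\xi_i(s,t)=\frac{x_i(t)-\mathbb E[x_i(t)|\mathcal F_s]}\epsilon,\qquad \zeta_i^\ell(t)=\sum_j\int_{t-\ell}^tp_{t-r}(i,j)\,dB_j(r).$$
The variable $\zeta_i^\ell(t)$ is centered Gaussian with variance $v_i(\ell)$, and is independent of $\mathcal F_{t-\ell}$.

**Lemma 2.** Suppose that $\eta:=\epsilon^{1/2}+\min\{s^{-1/2},\sup_j\|x_j(0)\|_6\}\le2$. Then
$$\|\xi_i(s,t)\|_6^2\le C\int_0^{t-s}e^{2|\kappa|\epsilon^2r}q_i(r)\,dr, \tag{9}$$
$$\|\xi_i(s,t)-\zeta_i^\ell(t)\|_2^2\le C_\ell\,\eta^2+C\int_\ell^{t-s}e^{2|\kappa|\epsilon^2r}q_i(r)\,dr, \tag{10}$$
where $C_\ell$ is nondecreasing in $\ell$.

*Proof.* It suffices to treat a truncated system, with the walk killed on leaving the finite set, and pass to the limit. Itô's formula for the solution of the backward Kolmogorov equation gives
$$\xi_i(s,t)=\sum_j\int_s^t\Psi_j(r)\,[dB_j+ax_j\,dW_j].$$
Here $\Psi_j(r)$ is the derivative of $\mathbb E[x_i(t)|x(r)]$ with respect to $x_j(r)$. By Eq. (7) with $x'\to x$,
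$$\Psi_j(r)=e^{\kappa\epsilon^2(t-r)}\,\mathbf E\big[1_{\omega(r)=j}\,\mathbb E(Z_\omega Y_\omega|\mathcal F_r)\big].$$
Hence $0\le\Psi_j(r)\le\bar p_j(r):=e^{\kappa\epsilon^2(t-r)}p_{t-r}(i,j)$.

Lemma 1 gives $\|x_j(r)\|_6\le C\eta$ for $r\ge s$. The Burkholder and Minkowski inequalities now give Eq. (9). They also bound the contribution of $r<t-\ell$ to Eq. (10).

For $r\ge t-\ell$, use
$$1-Y_\omega\le3b\int_r^tx_{\omega(r')}(r')^2\,dr'+w^{-2}\sum_kx_{j_k}(r_k)^2.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_j(\bar p_j-\Psi_j)^2\le C_\ell\,\mathbb E\sum_j(\bar p_j-\Psi_j)\le C_\ell\,\eta^2.$$
Replacing $\bar p$ by $p$ and dropping the $dW$ integral on this interval each cost at most $C_\ell\eta^2$ in squared $L^2$ norm. ∎

## 3. RESULTS FOR WEAK NOISES

### 3.1 Absence of order on an arbitrary network

**Theorem 1.** Take any network and any $\nu_0>\nu_c$, with $\nu_c=-\infty$ if $g=\infty$. There are $\epsilon_0,c>0$ such that, for $\epsilon\le\epsilon_0$ and $\nu\ge\nu_0$, any two solutions with the same noises satisfy
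$$\sup_i\mathbb E|\delta_i(t)|\le2e^{-c\epsilon^2t}\sup_i\mathbb E|\delta_i(0)|. \tag{11}$$
In particular, the stationary state is unique. If $\nu_0>a^2/2-\Gamma/(2D)$, the same $\epsilon_0$ and $c$ serve for all networks.

*Proof.* For $\kappa\le-1$, Eq. (8) suffices. We may therefore assume $-1\le\kappa\le\kappa_0:=a^2/2-\nu_0$. Since $\kappa_0<\Gamma v$, we can choose $0<v'<v''<v$ with $\Gamma v'>\kappa_0$.

Choose $\ell$ with $\inf_iv_i(\ell)\ge v''$. Then choose $A$ so that $\phi(u)=\min(u^2,A)$ has mean greater than $v'$ under the centered Gaussian law of variance $v''$.

We first show that no unit stays too close to zero. Apply Eq. (10) to both solutions with $s=t-\ell\ge1$. It gives
$$x_i^\theta(t)/\epsilon=X+\zeta_i^\ell(t)+\mathcal E,\qquad \|\mathcal E\|_2^2\le C_\ell\,[\epsilon+(t-\ell)^{-1}],$$
where $X$ is $\mathcal F_{t-\ell}$-measurable. Shifting a centered Gaussian or increasing its variance cannot decrease the mean of $\phi$, and $\phi$ is Lipschitz. Hence there is $T_0$ such that, for small $\epsilon$,
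$$\mathbb E\big[\phi(x_i^\theta(t)/\epsilon)\,\big|\,\mathcal F_0\big]\ge v'\qquad\text{for all }i,\ \theta,\ t\ge T_0. \tag{12}$$
We may condition on $\mathcal F_0$ because the estimate is uniform over all initial laws.

Fix $T>T_0$ with $\Gamma v'(T-T_0)>\kappa_0T$, and use Eq. (7) on $[0,T]$. By Eq. (4),
$$Y_\omega\le(1+\epsilon^2U)^{-1}\le1-\epsilon^2U+\epsilon^4U^2,$$
where
$$U=3b\int_0^T\!\!\int_0^1\phi\big(x^\theta_{\omega(r)}(r)/\epsilon\big)\,d\theta\,dr+w^{-2}\sum_k\phi\big(x_{j_k}^{\theta_k}(r_k)/\epsilon\big).$$
Let $n_\omega$ and $n'_\omega$ count the marked jumps in $[0,T]$ and $[T_0,T]$. We have $U\le C(1+n_\omega)$ and $\|Z_\omega-1\|_2\le C\epsilon$. For each fixed $\omega$, Eq. (12) therefore gives
$$\mathbb E[Z_\omega Y_\omega|\mathcal F_0]\le1-\epsilon^2v'\big[3b(T-T_0)+n'_\omega/w^2\big]+C\epsilon^3(1+n_\omega)^2.$$
The right side does not depend on the initial data. The marked jumps form a Poisson process of rate $K$, so averaging over $\omega$ yields
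$$\sup_i\mathbb E|\delta_i(T)|\le e^{\kappa_0\epsilon^2T}\big[1-\epsilon^2\Gamma v'(T-T_0)+C\epsilon^3\big]\sup_i\mathbb E|\delta_i(0)|.$$
The factor is at most $e^{-c\epsilon^2T}$ for small $\epsilon$. Iteration, with Eq. (8) at intermediate times, proves Eq. (11).

The network entered only through the choice of $v',v''$ and $\ell$. Since $v_i(\ell)\ge(1-e^{-2D\ell})/(2D)$ always holds, the last assertion follows. ∎

### 3.2 Validity of the moment equation

On a homogeneous network we write $q(t)$ and $v(t)$ for $q_i(t)$ and $v_i(t)$.

**Theorem 2.** Take a homogeneous network with $g<\infty$, fix $\nu$, and start from $x_i(0)=\epsilon m_0$. Let $m(\tau)$ solve Eq. (6) with $m(0)=m_0$. As $\epsilon\to0$:

(a) The mean $m_\epsilon(\tau)=\mathbb Ex_i(\tau/\epsilon^2)/\epsilon$ tends to $m(\tau)$ uniformly on bounded intervals. For $\tau>0$, the law of $x_i(\tau/\epsilon^2)/\epsilon$ tends to the Gaussian law with mean $m(\tau)$ and variance $v$.

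(b) If $q(t)$ decays exponentially, $\nu<\nu_c$ and $m_0>0$, the mean converges uniformly on $[0,\infty)$.

*Proof.* Write $x_i(t)/\epsilon=m_\epsilon+\xi$ with $\xi=\xi_i(0,t)$. Consider $t\le\tau_1/\epsilon^2$ for a fixed $\tau_1$ in case (a), and all $t$ in case (b). In both cases the integral in Eq. (9) is bounded for small $\epsilon$. The integral in Eq. (10) tends to zero uniformly as $\ell\to\infty$.

Apply Lemma 2 with $s=0$ and window $\min(\ell,t)$, and let first $\epsilon\to0$ and then $\ell\to\infty$. Uniformly over the times considered,
$$\|\xi\|_6\le C,\qquad \|\xi-\zeta_i^t(t)\|_2\to0.$$
Consequently $\mathbb E\xi^2=v(t)+o(1)$ and $\mathbb E\xi^3=o(1)$.

All sites have the same law. Taking means in Eq. (3) and using Eq. (4), we get
$$\frac{dm_\epsilon}{d\tau}=\big[\kappa-\Gamma v(\tau/\epsilon^2)\big]m_\epsilon-\frac\Gamma3m_\epsilon^3+o(1), \tag{13}$$
uniformly while $m_\epsilon$ stays in a fixed bounded interval. The cubic term prevents it from leaving a sufficiently large one. Since $v(\tau/\epsilon^2)\to v$ for $\tau>0$, Gronwall's inequality proves (a).

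In case (b), $m(\tau)\to m_*$. By (a), $m_\epsilon$ is inside any prescribed small interval about $m_*$ at some fixed slow time. For small $\epsilon$, the right side of Eq. (13) points inward at both ends of that interval at all later times. ∎

Thus, for $\nu<\nu_c$, a small uniform perturbation grows on the slow time scale on every homogeneous network with $g<\infty$. This includes the cubic lattice. On none of these networks can the constant $\nu_c$ in Theorem 1 be lowered.

### 3.3 Existence of order

Call a network a *skewed lattice* if $V=\mathbb Z^d$ and $P_{ij}=\Pr(X=j-i)$, where:

- $X$ takes finitely many values, and has mean zero and nonsingular covariance;
- the cubic form $n\mapsto E(n\cdot X)^3$ is not divisible by the quadratic form $E(n\cdot X)^2$.

For $d\ge2$, an example is $X$ uniform on $e_1,\dots,e_d,-(e_1+\dots+e_d)$. By symmetry a linear quotient would vanish, but the cubic form does not.

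**Theorem 3.** Fix $\nu<\nu_c$, and suppose that either

(a) the network is homogeneous and $q(t)$ decays exponentially, or

(b) $J=0$ and the network is a skewed lattice with $d\ge5$.

Then, for all sufficiently small $\epsilon$, the plus state satisfies $\mathbb Ex_i\ge\epsilon m_*/3$. In particular, the network is ordered.

*Proof.* In case (a), $x^+$ dominates the solution in Theorem 2(b). Case (b) is proved in the Appendix. ∎

Case (a) includes all Bethe lattices of degree at least three, and nearest-neighbor couplings on all nonamenable Cayley graphs [10].

**Corollary.** On the networks of Theorem 3, sufficiently weak noises induce order for some $\lambda>K$ if
$$\frac{\alpha^2}{\beta^2}>g\,\frac{3b+K/w^2}{J+K}. \tag{14}$$
On any network, they induce no order if the reverse strict inequality holds. In particular:

(i) Let $J=0$ and $\alpha w\le\beta$. For each $K$, sufficiently weak noises induce order on no network, with a smallness condition independent of the network.

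(ii) Let $J=0$ and $\alpha w>\beta$. For large enough $K$ and $Z$, sufficiently weak noises induce order on the Bethe lattice of degree $Z$.

(iii) Let $K=0$ and $\alpha/\beta>0$. On every network of Theorem 3(a), sufficiently weak noises induce order once $J>3bg\beta^2/\alpha^2$.

*Proof.* Equation (14) says $\nu_c>0$, so Theorem 3 applies with $0<\nu<\nu_c$. If $\nu_c<0$, apply Theorem 1 with $\nu_0=0$. For (i) and (ii), the right side of Eq. (14) is $g(w^{-2}+3b/K)$. It exceeds $w^{-2}$ even when $g=1$, and tends to $w^{-2}$ as $K,Z\to\infty$. Item (iii) is Eq. (14) with $K=0$. ∎

## 4. CONCLUSION AND DISCUSSION

So far the noises have been weak and the couplings excitatory. With a smaller constant, the obstruction for sigmoid couplings needs neither assumption. The proof uses Eberle's componentwise reflection coupling [11].

**Theorem 4.** Replace the coupling in Eq. (1) by $\sum_jK_{ij}H(x_j)$, with real weights satisfying $\sum_j|K_{ij}|\le K<\lambda$. If $\alpha w\le\sqrt{2/3}\,\beta$, there is at most one stationary state, at any noise strength.

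*Proof.* Start $x,x'$ from two stationary states, with the same $W$, and put $z_i=|x_i-x_i'|/2$. Drive them by the additive noises
$$\pm\sin\vartheta(z_i)\,dB_i^1+\cos\vartheta(z_i)\,dB_i^2.$$
Here $B^1,B^2$ are independent, and $\vartheta$ is Lipschitz, zero on $[0,h/2]$ and equal to $\pi/2$ on $[h,\infty)$. Then $z_i$ has no local time at zero.

Define $\Phi(0)=0$ and $\Phi'(z)=(1+\alpha^2z^2/\beta^2)^{-1/2}$. We have
$$(\alpha^2z^2+\beta^2)\Phi''+\alpha^2z\Phi'=0,\qquad 0<\Phi'\le1,\qquad |\Phi''(z)|\le Cz.$$
Also $|H(x_j)-H(x_j')|\le2H(z_j)$, and the cubic term is contracting. Itô's formula gives
$$\frac d{dt}\mathbb E\Phi(z_i)\le-\lambda\,\mathbb E[z_i\Phi'(z_i)]+\sum_j|K_{ij}|\,\mathbb EH(z_j)+Ch. \tag{15}$$

Successive nonzero Taylor coefficients of $\sinh^2y$ have ratio at most $1/3$, so $(1-y^2/3)\sinh^2y\le y^2$. Equivalently, $\tanh y\le y(1+2y^2/3)^{-1/2}$ for $y\ge0$. The hypothesis therefore gives $H(z)\le z\Phi'(z)$. Averaging Eq. (15) over time yields
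$$(\lambda-K)\sup_i\frac1T\int_0^T\mathbb EH(z_i)\,dt\le C(T^{-1}+h).$$
Let $T\to\infty$ and $h\to0$. The two states then have the same finite-dimensional distributions. ∎

On the square lattice $g=\infty$, so weak noises induce no order in Eq. (1). With other choices of the noise function and the sigmoid, finite noise does order that lattice.

**Theorem 5.** Let $0<K<\lambda$. Put $G(x)=A\,\mathrm{sgn}(x)(|x|-1)_+$, and define the bounded sigmoid $H_A(x)=\int_0^x(1+G(y)^2)^{-1}dy$. On $\mathbb Z^2$ consider
$$dx_i=\Big[-\lambda x_i+\frac K4\sum_{j\sim i}H_A(x_j)\Big]dt+\beta\,G(x_i)\circ dW_i+\beta\,dB_i.$$
There are $A\ge1$ and $\beta_1>0$ such that this system has exactly one invariant probability law for all sufficiently small $\beta$, and at least two for $\beta=\beta_1$. No moment condition is imposed here.

*Proof.* Take a finite box with $x_j=1$ outside. Since $(1+G^2)H_A'=1$, the probability current vanishes for the measure
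$$\exp\Big(\mathcal J\sum_{\langle ij\rangle}H_A(x_i)H_A(x_j)\Big)\prod_i\rho(dx_i),\qquad \rho(dx)=\frac{e^{-kU(x)}\,dx}{\sqrt{1+G(x)^2}}.$$
Here $\mathcal J=K/(2\beta^2)$, $k=2\lambda/\beta^2$ and $U(x)=\int_0^xyH_A'(y)\,dy$. The exponent is proportional to Hopfield's energy [12], and the prefactor plays the entropic role described in Ref. [4].

The interaction is bounded and Lipschitz. Hence these measures are tight, the box dynamics converge locally, and any limit measure is invariant.

If $\lambda':=\lambda-\beta^2A^2/2>K$, two solutions with deterministic initial data and the same noises obey
$$\frac d{dt}\mathbb E|\delta_i|\le-\lambda'\,\mathbb E|\delta_i|+\frac K4\sum_{j\sim i}\min\{\mathbb E|\delta_j|,\,2+\pi\}.$$
Thus $\sup_i\limsup_t\mathbb E|\delta_i|$ is finite and at most $K/\lambda'$ times itself. It vanishes, which proves uniqueness.

For $x>1$ and $z=A(x-1)$, we have $U(x)\le(1+\pi)/2+A^{-2}\log(1+z)$. Therefore
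$$\rho(|x|\ge1)\ge(2A/k)\,e^{-k(1+\pi)/2},\qquad \rho(|x|<1)\le2.$$
Call a site bad if $|x_i|<1$. Given all other sites, it is bad with probability at most $\sigma$, where $\sigma\to0$ as $A\to\infty$ at fixed $\beta$.

Given all $|x_i|$, the signs form an Ising ferromagnet. Consider a Peierls contour of length $l$. The chance that at least half its bonds have a bad endpoint is at most $4^l\sigma^{l/8}$. Otherwise, reversing the signs inside bounds its conditional probability by $e^{-\mathcal Jl}$. Hence
$$\Pr(x_0<0)\le\sum_{l\ge4}l\,3^l\big(4^l\sigma^{l/8}+e^{-\mathcal Jl}\big).$$
Choose $\beta_1$ small and then $A$ large, so that this is below $1/4$. The limit measure has no atom at $x_0=0$, so it differs from its mirror image. ∎

For model (1), our conclusions are as follows.

(a) At weak noise, Hasegawa's suggestion is correct on every network when $\alpha w\le\beta$. It fails on suitable networks when $\alpha w>\beta$.

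(b) The two couplings differ because the sigmoid saturates. Near the transition the local variance is $g\beta^2/[2(J+K)]$, and it adds a damping equal to $3b+K/w^2$ times that variance. Increasing $J$ removes this damping. Increasing $K$ alone cannot bring it below $\beta^2/(2w^2)$, while the multiplicative noise supplies the growth rate $\alpha^2/2$.

(c) On the networks of Theorem 3, the second-moment closure gives the exact leading-order transition point. The network enters only through $g$.

Several cases remain open. On $\mathbb Z^d$, $d\ge3$, with symmetric couplings, we prove growth of the mean above the threshold on the slow time scale, but not the existence of two stationary states. We do not decide equality in Eq. (14), or the range $\sqrt{2/3}<\alpha w/\beta\le1$ at strong noise. The weak-noise proofs use order preservation and do not cover the FitzHugh–Nagumo recovery variable.

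## Appendix: Order on skewed lattices

We prove Theorem 3(b). Skewness gives fronts a small direction-dependent speed, which erodes droplets of either phase. This is Toom's mechanism [7], proposed for anisotropic Langevin equations in Ref. [13]. We combine it with subsolutions of Fife–McLeod type [14] and a block construction as in Ref. [15]. Subtracting the Gaussian part of the solution follows Ref. [16]. The front speed is of order $\epsilon$, while for $d\ge5$ the errors due to fluctuations are of order $\epsilon^{3/2}$.

### A.1 Preliminaries

Apply a linear map to the lattice so that $\frac K2E(n\cdot X)^2=|n|^2$, and put $Q(n)=\frac K6E(n\cdot X)^3$. The bound $q(t)\le C(1+t)^{-d/2}$ gives
$$\int_t^\infty q(r)\,dr\le C(1+t)^{-3/2}. \tag{A1}$$
With $\mathcal N(u)=\kappa u-bu^3-\frac K{3w^2}P(u^3)$, the field $u=x/\epsilon$ satisfies
$$du=\{\mathcal Lu+\epsilon^2\mathcal N(u)+O(\epsilon^4P|u|^5)\}dt+a\epsilon u\,dW+dB. \tag{A2}$$

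Extend the noises to negative times. Let $0\le\varphi\le1$ be smooth, equal to one on $[0,1/2]$ and zero on $[1,\infty)$. Define
$$\mathcal K[dY](t)=\int_{-\infty}^t\varphi(\epsilon^2(t-s))\,p_{t-s}\,dY(s),$$
and define $\mathcal K'$ with $\varphi'$ in place of $\varphi$. Then
$$d\mathcal K[dY]=\big(\mathcal L\mathcal K[dY]+\epsilon^2\mathcal K'[dY]\big)dt+dY.$$
For adapted $h$, the Burkholder inequality and Eq. (A1) give
$$\|\mathcal K[h\,dW]\|_n\le C_n\sup\|h\|_n,\qquad \|\mathcal K'[h\,dW]\|_n\le C_n\epsilon^{3/2}\sup\|h\|_n, \tag{A3}$$
and likewise for $B$. The Gaussian field $\zeta=\mathcal K[dB]$ has variance $v+O(\epsilon^3)$.

Call an event *likely* if it has probability $1-O(\epsilon^n)$ for every $n$. Suppose that, for every $n$, a field has $L^n$ norms $O(\epsilon^k)$ and time increments $O(\epsilon^{-1}|t-t'|^{1/2})$ in $L^n$. By Kolmogorov's criterion and a union bound, it is likely that the field is below $\epsilon^{k-1/100}$ throughout any region of size polynomial in $1/\epsilon$. The fields to which we apply this are smooth, polynomially bounded functions of Itô processes with controlled moments, and satisfy the increment bound.

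### A.2 Transfer of a deterministic subsolution

For a function $M(z,\tau)$ of $z=\epsilon i$ and $\tau=\epsilon^2t$, put
$$\mathcal R[M]=\partial_\tau M-\Delta M-\epsilon Q(\nabla)M-f(M).$$

**Lemma 3.** Let $\mathcal D$ be a cube times a time interval, of polynomial size. Suppose that $M$, $\partial_\tau M$ and the spatial derivatives of $M$ up to order four are $O(A)$ everywhere, with $A=\epsilon^{-1/20}$. Suppose also that $\mathcal R[M]\le-c\epsilon$ on $\mathcal D$.

Let $u$ solve Eq. (A2) in $\mathcal D$. Then the following implication is likely. If $u\ge\zeta+M+\epsilon^{1/2}$ at the initial time and on the outside sites that feed $\mathcal D$, then $u\ge\zeta+M-\epsilon^{1/2}$ throughout $\mathcal D$.

*Proof.* Put $m_i(t)=M(\epsilon i,\epsilon^2t)$. With the new integrals starting at the initial time of $\mathcal D$, define
$$\chi=a\mathcal K[(m+\zeta)\,dW],$$
$$S=\mathcal N(m+\zeta)-\mathbb E\mathcal N(m+\zeta)+\epsilon\,\mathcal N'(m+\zeta)\chi,$$
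$$\theta=\mathcal K\big[a\epsilon(m+\zeta+\theta)\,dW+\epsilon^2S\,dt\big].$$
Here $\mathcal N'$ is the differential of $\mathcal N$. The last equation is a contraction for small $\epsilon$, by Eq. (A3).

We claim that
$$\|(p_rS)_i\|_n\le C_nA^3\Big(\int_r^\infty q\Big)^{1/2}\le C_nA^3(1+r)^{-3/4}. \tag{A4}$$
The centered term of $S$ is a sum of Hermite polynomials of degrees one to three in the $\zeta_j$, with coefficients $O(A^2)$. Their covariances are at most a constant times
$$0\le\mathrm{Cov}(\zeta_j,\zeta_k)\le\int_0^\infty(p_sp_s^{\mathsf T})_{jk}\,ds.$$
The semigroup property gives Eq. (A4) for this term with $n=2$, and Gaussian hypercontractivity gives it for all $n$. An extra factor $P$ only averages translates.

Given $B$, the contribution of $\mathcal N'(m+\zeta)\chi$ is a Wiener integral in $W$. By Minkowski's inequality, its integrand at time lag $s$ and site $j$ has $L^n$ norm at most $C_nA^3p_{r+s}(i,j)$, up to the same averaging. This proves Eq. (A4).

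Integrating Eq. (A4) over $r\le\epsilon^{-2}$ shows that $\epsilon^2\mathcal K[S\,dt]$ and $\epsilon^2\mathcal K'[S\,dt]$ are $O(A^3\epsilon^{3/2})$ in $L^n$. By Eq. (A3),
$$\|\theta\|_n\le C_nA\epsilon,\qquad \|\theta-\epsilon\chi\|_n\le C_nA^3\epsilon^{3/2}.$$

The process $\underline u=m+\zeta+\theta$ has exactly the noise term of Eq. (A2). Its drift, minus the drift of Eq. (A2) evaluated at $\underline u$, is
$$\dot m-\mathcal Lm-\epsilon^2\,\mathbb E\mathcal N(m+\zeta)+\epsilon^2\mathcal E, \tag{A5}$$
where
$$\begin{aligned}\mathcal E={}&\mathcal K'[dB+a\epsilon\underline u\,dW+\epsilon^2S\,dt]\\&-\{\mathcal N(\underline u)-\mathcal N(m+\zeta)-\epsilon\,\mathcal N'(m+\zeta)\chi\}+O(\epsilon^2P|\underline u|^5).\end{aligned}$$
The preceding bounds give $\|\mathcal E\|_n\le C_nA^5\epsilon^{3/2}=C_n\epsilon^{5/4}$.

Since $X$ is centered, Taylor's formula shows that the first three terms of Eq. (A5) equal $\epsilon^2\{\mathcal R[M]+O(A^3\epsilon^2)\}$. It is therefore likely that Eq. (A5) is negative on $\mathcal D$, and that $|\theta|\le\epsilon^{1/2}$ on $\mathcal D$ and its input sites. The difference $u-\underline u$ then solves a cooperative linear equation with a nonnegative source and nonnegative initial and boundary data. Variation of constants gives $u\ge\underline u$. ∎

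### A.3 Fronts and their geometry

Put $\mu=\sqrt{(\nu_c-\nu)/2}$ and
$$\psi(s)=m_*\tanh(\mu s),\qquad h(s)=-\tfrac65\,\psi'(s)\log\cosh(\mu s).$$
Direct differentiation gives
$$\psi''+f(\psi)=0,\qquad h''+f'(\psi)h=\psi'''+\tfrac45\mu^2\psi'. \tag{A6}$$
There are also $c_0,C_1>0$ such that
$$f(\psi)-f(\psi-y)\le(C_1\psi'-c_0)\,y \tag{A7}$$
for $0\le y\le\frac34m_*$, and for all $y\ge0$ when $\psi\le-\frac9{10}m_*$. Indeed, the difference quotient is strictly negative at $\psi=\pm m_*$ and Lipschitz in $\psi$, and $\psi'$ is proportional to $m_*^2-\psi^2$. In the second range $f'$ is strictly negative.

Define the speed $c(n)=\frac45\mu^2Q(n)$ for unit vectors $n$. It is odd, and by skewness it is not the restriction of a linear function. Hence there are finitely many unit vectors $n_l$, weights $\sigma_l>0$ and $\eta>0$ with
$$\sum_l\sigma_ln_l=0,\qquad \sum_l\sigma_l\,[c(n_l)-\eta]>0. \tag{A8}$$
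To see this, expand in the coordinate vectors a unit vector at which linearity fails, and reverse all the vectors if necessary.

On the sphere, $|n-n_l|^2$ is affine in $n$. Taylor's inequality therefore gives vectors $b_l$ and numbers $\rho_l$ such that
$$b_l\cdot n-\rho_l\le c(n)\quad\text{for all unit }n,\quad\text{with equality at }n_l. \tag{A9}$$
Adding the inequalities for $n$ and $-n$ shows that $\rho_l\ge0$.

Divide space into cubes of side $\epsilon^{-3}$, called *blocks*, indexed by $\mathbb Z^d$. Put $T=N_0\epsilon^{-5}$. In block units, let $\mathcal B_l$ be the ball with center $-N_0b_l$ and radius $(\rho_l+\eta)N_0+\sqrt d+3$. Let $\mathcal A_l$ index the blocks that meet it. On the convex hull of $\mathcal A_l$,
$$y\cdot n_l\le-[c(n_l)-\eta]N_0+O(1).$$
By Eq. (A8), we can fix $N_0$, independently of $\epsilon$, so that these convex hulls have no common point.

### A.4 One step of the block construction

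Define $\zeta_i^\circ$ like $\zeta_i$, but retain only the noises within distance $\epsilon^{-2}$ of $i$. Chebyshev's inequality for the walk gives $\|\zeta_i-\zeta_i^\circ\|_n\le C_n\epsilon$. A block is *good* at a given time if $u_i\ge\zeta_i^\circ+m_*/2$ at all its sites.

Take a cube $\Lambda$, a fixed number of blocks wide, which contains the origin and all $\mathcal B_l$ with a margin of ten blocks. Let $\hat u$ solve the equation in $\Lambda$, with $H$ replaced by $-w$ at outside sites. Start it from $-\infty$ at time $-T$, which is possible because of the cubic term.

Let $\hat u^l$ be obtained by replacing $\hat u$ with $\max(\hat u,\zeta^\circ+m_*/2)$ on $\mathcal B_l$ at time zero and then continuing. Any solution that is good on $\mathcal A_l$ at time zero dominates $\hat u^l$ afterwards. We show in three steps that the block at the origin is likely to be good for $\hat u^l(T)$.

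*Step 1: a crude bound.* Fix an even $n$. The inputs are bounded, so the one-site version of Lemma 1 gives $\|\epsilon\hat u_i(t)\|_n\le C_n[1+(t+T)^{-1/2}]$.

The field $y=\epsilon(\hat u-\zeta)$ has no additive noise, and
$$|H(\epsilon\hat u_j)-\epsilon\zeta_j|\le|y_j|+C\epsilon^3|\zeta_j|^3.$$
Repeat the calculation of Lemma 1 for $Y_i=\mathbb Ey_i^n$. Every error term has total degree $n+2$ in $(y,\epsilon)$ and contains a factor $\epsilon$. Its coefficient is a polynomial in $\zeta$ and $\mathcal K'[dB]$, with bounded moments. Away from the boundary we obtain
$$\dot Y\le\mathcal LY-cY^{1+2/n}+C_n\epsilon^{n+2}.$$
Since $X$ is centered and bounded, a supersolution is
$$C_n\Big[\epsilon^n+(t+T)^{-n/2}+\sum_{\text{faces of }\Lambda}\mathrm{dist}(i,\text{face})^{-n}\Big].$$
The one-site bound supplies the initial and boundary comparison. Hence
$$\|\hat u_i(t)\|_n\le C_n \tag{A10}$$
for $t\ge-T+\epsilon^{-2}$ and at least one block inside $\Lambda$. In that region, up to time $T$, the bound $|\hat u|+|\zeta|\le\epsilon^{-1/50}$ is likely.

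*Step 2: a bound of order one.* Apply Lemma 3 in this region with $M=-\frac54m_*-\epsilon^{-1/30}\Theta$. Here $0\le\Theta\le1$ varies smoothly on the scale of blocks and of $T$. It equals one near the initial and lateral boundaries of the region, and vanishes for $t\ge0$ at least three blocks inside $\Lambda$.

We have $\mathcal R[M]=-f(M)+o(1)\le-c$. It is therefore likely that
$$\hat u^l\ge\hat u\ge\zeta-\tfrac32m_* \tag{A11}$$
for $0\le t\le T$, at least three blocks inside $\Lambda$.

*Step 3: a moving ball.* In the variables $(z,\tau)$ a block has side $\epsilon^{-2}$, and $0\le\tau\le N_0\epsilon^{-3}$. Put
$$y_1(\tau)=\tfrac23m_*e^{-c_0\tau/2}+\eta\epsilon/C_1.$$
Consider a ball with center $z_0(\tau)$ and radius $r(\tau)$. It starts as $\mathcal B_l$ shrunk by one block, and moves according to
$$\dot z_0=\epsilon b_l,\qquad \dot r=-\epsilon\rho_l-C_1y_1.$$
Its radius decreases. At the final time it is centered at the origin, with radius $\sqrt d+2-o(1)$ blocks.

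Let $0\le y_2(z)\le m_*$ be smooth on the block scale. Choose it to vanish within one block of the moving ball, and to equal $m_*$ within five blocks of the boundary of $\Lambda$. Set
$$s=r-|z-z_0|,\qquad n=\frac{z-z_0}{|z-z_0|},\qquad y=y_1+y_2,$$
$$M=\psi(s)+\epsilon Q(n)h(s)-y.$$
For $s\ge\epsilon^{-1}$, smoothly replace $\psi$ and $h$ by their limits. This removes the singularity at the center, with an exponentially small error.

Terms containing the curvature are $O(\epsilon^2)$. Since $\nabla s=-n$, Eq. (A6) gives
$$\begin{aligned}\mathcal R[M]={}&\epsilon\,[b_l\cdot n-\rho_l-c(n)]\,\psi'-C_1y_1\psi'-\dot y_1\\&+f(\psi)-f(\psi-y)+O(\epsilon^2+\epsilon y).\end{aligned}$$
Where $y_2>0$, both $\psi+m_*$ and $\psi'$ are exponentially small. Equations (A7) and (A9) therefore give
$$\mathcal R[M]\le-\tfrac{c_0}2\,y+O(\epsilon^2+\epsilon y)\le-c\epsilon.$$

Apply Lemma 3 on the cube lying four blocks inside $\Lambda$. Initially, $M\le m_*/3+o(1)$ on $\mathcal B_l$, and $M\le-\frac53m_*+o(1)$ outside it. On the lateral boundary, $M\le-2m_*+o(1)$. The definition of $\hat u^l$ and Eq. (A11) give the required initial and boundary inequalities on a likely event.

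At the final time, $M=m_*-o(1)$ on the block at the origin. That block is thus likely to be good for $\hat u^l(T)$.

### A.5 Completion of the proof

We use Toom's stability theorem [7] in the following form. Let $\mathcal A_l\subset\mathbb Z^d$ be finitely many finite sets whose convex hulls have no common point. Start an automaton from all ones. A point $y$ has value one at the next step exactly when some $y+\mathcal A_l$ is filled with ones and no error occurs at $y$ at that step. Suppose that any $k$ prescribed space-time points are all errors with probability at most $\sigma^k$. Then the probability of a zero tends to zero with $\sigma$, uniformly in space and time.

Repeat Sec. A.4 at every block and every multiple of $T$. The estimates are uniform in the position. Declare an error if the target block fails to be good for some $\hat u^l$.

This event depends only on the noises in a bounded number of neighboring space-time blocks, with a bound independent of $\epsilon$. Its probability tends to zero. Extracting independent subfamilies verifies Toom's hypothesis with $\sigma\to0$.

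The solution $u^+=x^+/\epsilon$ starts from $+\infty$, so its good blocks contain the ones of the automaton. Each block is therefore good at time $kT$ with probability $1-o(1)$, uniformly in $k$.

On the complementary event, bound $u^+$ below by the local solution $\hat u$ and use Eq. (A10). Since $\zeta_i^\circ$ is centered with bounded variance, the Cauchy–Schwarz inequality gives
$$\mathbb Eu_i^+(kT)\ge m_*/2-o(1)$$
uniformly in $k\ge1$. Letting $k\to\infty$ proves Theorem 3(b). ∎
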